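# On Sign-Sparse Optimization without Backpropagation: A Constant Number of Forward Passes per Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-sparse optimizers update only the $k$ parameters with the largest gradient magnitudes, yet they run a dense backward pass to find them. We determine how many forward passes are needed instead, up to constant factors, for every $k$ and every dimension $d$. The answer is also the complexity of stable sparse recovery from adaptive linear measurements, which was known to lie between $k+\log\log d$ and $k\log\log(d/k)$. Neither bound is tight in general. The correct order is

$$
k\left(1+\frac{\omega}{\log(2+\min\{k,\omega\})}\right),\qquad \omega=\frac{\log\log(4d)}{\log(2k)} .
$$

In particular, $O(k)$ passes suffice exactly when $k\ge(\log d)^{\Omega(1)}$. The algorithm stacks many searches in one measurement and decodes them with increasing delays. A matching lower bound limits every such reuse. On smooth convex losses, a whole run of dynamic sign-sparse descent has a dimension-free cost of $\widetilde O(k)$ forward passes per step in this regime, without any sparsity assumption on the gradients.

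## 1 Introduction

Few-shot adaptation of a large model may need very little of each gradient. Mrabah et al. (2026) adapt CLIP with SignSparseSGD and DynSignSparseSGD. These optimizers keep the coordinates of largest gradient magnitude and move each of them by a fixed step against its sign. Both compute all $d$ partial derivatives and then discard nearly all of them. The authors close by asking whether the salient coordinates and their signs can be obtained without standard backpropagation.

The natural substitute is a forward pass, which returns one directional derivative. Finding the largest gradient coordinates then becomes a problem of adaptive sparse recovery. Indyk, Price, and Woodruff (2011) showed that one dominant coordinate can be located with $O(\log\log d)$ measurements, and $k$ of them with $O(k\log\log(d/k))$. Price and Woodruff (2013) showed that $\log\log d$ measurements are necessary for one coordinate. Must this cost be paid again for every coordinate?

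It need not be. The search for one coordinate shrinks a candidate set in $\log\log d$ stages, and later stages use more significant digits than earlier ones. This suggests storing several searches in one real number, at different scales. The obstacle is that the unknown amplitude in the top search masks everything below it.

We remove this obstacle by waiting. After the top search has advanced, its amplitude is known much more accurately. It can then be erased from the old measurement, which exposes the next search. The waiting time doubles with each layer, so $k$ searches can fill about $\log k$ layers. When $\log k$ is comparable to $\log\log d$, a constant number of passes advances all stages at once.

**Contributions.** **(1)** We give a forward-only selection rule that uses $O(k/\varepsilon)$ passes at accuracy $\varepsilon$ whenever $k/\varepsilon\ge(\log d)^{\Omega(1)}$. It also solves $(1+\varepsilon)$-approximate $\ell_2/\ell_2$ sparse recovery. **(2)** We prove a lower bound for all randomized adaptive algorithms. At constant accuracy, it matches our algorithm for all $k$ and $d$. **(3)** We remove backpropagation from a complete run of dynamic sign-sparse descent on any smooth convex loss.

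## 2 Related Work

**Forward-only optimization.** Random directional derivatives replace backpropagation in the methods of Baydin et al. (2022) and Malladi et al. (2023). Wang et al. (2018) and Cai et al. (2022) estimate compressible gradients by compressed sensing. Qiu and Tong (2024) use adaptive measurements and reach $O(k\log\log(d/k))$ queries per gradient.

**Adaptive sparse recovery.** At constant accuracy, nonadaptive recovery takes $\Theta(k\log(d/k))$ measurements (Gilbert et al. 2012; Price and Woodruff 2011). To our knowledge, the best adaptive bounds have remained $O(k\log\log(d/k))$ and $\Omega(k+\log\log d)$. Nakos et al. (2018) improve the dependence on the accuracy. Kamath and Price (2019) obtain a lower bound that combines $k$ and $d$, for a constant number of adaptive rounds. Our lower bound allows any number of rounds.

**Borrowed techniques.** The shrinking search is due to Indyk, Price, and Woodruff (2011). The outer peeling loop follows that paper and Gilbert et al. (2012). Stacking signals and cancelling them in order is superposition coding (Cover 1972). Our Lemma 4 extends the Gaussian-channel viewpoint of Price and Woodruff (2013). The random-subset exchange in Appendix B.4 follows Cohen et al. (2015). Appendix C sketches changes over dyadic intervals, as in Dong, Lee, and Ye (2021). The new ingredients are the delayed cancellation of amplitudes and the rank argument that limits it.

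## 3 Proposed Forward-Only Selection

**Setup and notation.** Let $g=\nabla f(\Theta)\in\mathbb R^d$. A *forward pass* at $\Theta$ in direction $a$ returns $f(\Theta)$ and $\langle a,g\rangle$, as in forward-mode differentiation. Directions may depend on earlier answers and on random coins. Arithmetic is exact. Except in Theorem 3, the point $\Theta$ is fixed and $g$ is an arbitrary unknown vector.

Let $\|g\|_{[k]}$ be the sum of the $k$ largest magnitudes of $g$. This is the value of $\langle g,s\rangle$ for the exact top-$k$ sign direction $s$. Let $\operatorname{tail}_k(g)$ be the Euclidean norm of the remaining coordinates. We consider a $k$-sparse direction $s\in\{-1,0,1\}^d$ and a $k$-sparse estimate $\hat g$, with the guarantees

$$
\langle g,s\rangle\ge\|g\|_{[k]}-\sqrt{\varepsilon k}\,\operatorname{tail}_k(g), \tag{S}
$$

$$
\|g-\hat g\|_2^2\le(1+\varepsilon)\operatorname{tail}_k(g)^2. \tag{R}
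$$

Guarantee (R) is the usual $\ell_2/\ell_2$ criterion. Logarithms are in base two. We write

$$
H=\log\log(4d),\qquad \omega(n)=\frac{H}{\log(2n)},\qquad 
\Psi(n)=n\left(1+\frac{\omega(n)}{\log(2+\min\{n,\omega(n)\})}\right).
$$

If $\log(2n)$ changes by a constant factor, then $\Psi(n)/n$ changes by at most a constant factor.

Steps I–III define a routine Locate, whose input is a family of $n$ disjoint sets of coordinates, called *buckets*. Step IV calls this routine.

**Step I: normalization and random addresses.** For each bucket, use six independent standard Gaussian directions supported on it. Let $\varsigma$ be the Euclidean norm of the six answers. Discard the bucket if $\varsigma=0$. Otherwise put $x_i=\sigma_i g_i/\varsigma$ on the bucket, with independent uniform signs $\sigma_i$. Any linear form in $x$ now costs one pass, even if it involves many buckets.

The parameters are

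$$
h=\lceil\tfrac12\log(2n)\rceil,\qquad \gamma=9+\lfloor\sqrt{\min\{n,\omega(n)\}}\rfloor,\qquad B_1=10^5,
$$

$$
\gamma_\ell=\min\{\gamma,B_\ell\},\qquad B_{\ell+1}=B_\ell^{\gamma_\ell},\qquad D_\ell=42(\gamma_\ell-1).
$$

Let $r$ be the least positive integer with $B_{r+1}\ge100d$. Each coordinate $i$ receives a label in $\{1,\dots,B_1^{42}\}$ and digits $u_{i,\ell,c}\in\{0,\dots,B_\ell-1\}$, for $1\le\ell\le r$ and $1\le c\le D_\ell$. These are all independent and uniform.

A *level-$\ell$ cell* consists of the coordinates of one bucket with a given label and given digits at all levels below $\ell$. Two coordinates of a bucket share a level-$\ell$ cell with probability $B_\ell^{-42}$. For a level-$\ell$ cell $C$, define

$$
A(C)=\sum_{i\in C}x_i,\qquad Z_c(C)=\sum_{i\in C}x_i\,\frac{u_{i,\ell,c}}{B_\ell}.
$$

If one coordinate dominates $C$, then $A(C)$ estimates its amplitude and $B_\ell Z_c(C)/A(C)$ estimates one of its digits.

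**Step II: trackers.** Start one *tracker* in each level-1 cell. At level $\ell$, a tracker holds a level-$\ell$ cell $C$ and obtains an estimate $\hat a$ of $A(C)$. It stops if $|\hat a|<1/B_\ell$. Otherwise it obtains $D_\ell$ digit estimates and moves to the subcell with those digits. A tracker that completes level $r$ with a single coordinate $i$ measures $g_i$ and reports it.

**Step III: shared passes.** Cut the levels into consecutive *groups* of $h$ levels. Cut the groups into consecutive *phases* of $\gamma$ groups. The last group and phase may be shorter. Let $e(\ell)$ be the number of levels above $\ell$ in its group.

The phases run one after another, in discrete time slots. Within a phase, tracker $j$ starts in slot $j$ and spends $2^{e(\ell)}$ consecutive slots at level $\ell$. Thus at most one tracker begins a given level in a given slot, and at most one ends it. Stopped trackers take no further part.

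> **Algorithm 1: one slot of Locate.**
>
> 1. **Send amplitudes.** For each group, use one pass to measure $Y=\sum_\ell B_\ell^9A(C_\ell)$. The sum runs over the trackers that begin a level $\ell$ of this group in this slot, and $C_\ell$ denotes their cells.
>
> 2. **Decode amplitudes.** Each tracker in its last slot at a level $\ell$ returns to the value $Y$ to which it contributed at that level. It sets
> $$\hat a_\ell=B_\ell^{-9}\Big(Y-\sum_{\ell'>\ell}B_{\ell'}^9R_{\ell'}\Big).$$
> Here $R_{\ell'}$ is the receipt, from line 4, of the tracker that contributed to $Y$ at level $\ell'$. The tracker stops if $|\hat a_\ell|<1/B_\ell$.
>
> 3. **Decode digits.** For each $c\le42\gamma$, use one pass to measure $Y_c=\sum_\ell B_\ell^6Z_c(C_\ell)$. The sum runs over the trackers of line 2 that did not stop and have $c\le D_\ell$. From the highest level downward, let $\hat u_{\ell,c}$ be the digit nearest to
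> $$\frac{Y_c-\sum_{\ell'>\ell}B_{\ell'}^5\,\hat a_{\ell'}\hat u_{\ell',c}}{B_\ell^5\,\hat a_\ell}.$$
>
> 4. **Issue receipts.** Each tracker of line 2 that has just stopped, or is at the top level of its group, measures $A(C)$ exactly for the cell it held at this level. This value is its *receipt* for the group.

**Step IV: peeling and sign update.** Let $m=\lceil10k/\varepsilon\rceil$, and let $q_*$ be the least integer with $20m4^{-q_*}<1$. In round $q=0,\dots,q_*-1$, assign the unreported coordinates independently and uniformly to $n_q=\lceil2000m2^{-q}\rceil$ buckets, and run Locate.

Let $S$ contain the $k$ reported coordinates of largest magnitude, or all reported coordinates if there are fewer. Return $\hat g=g_S$ and $s=\operatorname{sgn}(g_S)$, where $g_S$ equals $g$ on $S$ and zero elsewhere. The optimizer then takes the step $\Theta-\lambda s$.

## 4 Results and Discussion

**Main comparison.** The first two theorems determine the cost of one selection. They are proved in Appendices A and B.

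**Theorem 1 (Forward-only selection).** *Let $1\le k\le d$ and $0<\varepsilon\le1$. The algorithm of Section 3 uses $O(\Psi(\lceil k/\varepsilon\rceil))$ passes, with an absolute implied constant. For every $g\in\mathbb R^d$, it satisfies both (S) and (R) with probability at least $2/3$.*

**Theorem 2 (Matching lower bound).** *Fix any $\varepsilon>0$. There is $c_\varepsilon>0$ such that the following holds for all $1\le k\le d$. Suppose that a randomized adaptive algorithm with at most $m_0$ passes satisfies (S) with probability at least $2/3$ for every $g\in\mathbb R^d$. Then $m_0\ge c_\varepsilon\Psi(k)$. The same holds for (R).*

Theorem 2 also covers dense estimates $\hat g$, because keeping their $k$ largest entries only changes the constant in (R). Table 1 lists the resulting regimes. Its first row was already known.

| Budget $k$ | Optimal number of passes |
|---|---|
| $k=O(1)$ | $\Theta(\log\log d)$ |
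| $k\le\log\log d$ | $\Theta\big(k\log\log d/\log^2(2k)\big)$ |
| $k\ge\log\log d$ | $\Theta\big(k+k\,\omega(k)/\log(2+\omega(k))\big)$ |
| $k\ge(\log d)^c$, for fixed $c>0$ | $\Theta(k)$ |

*Table 1: Complexity of (S) and (R) at constant accuracy.*

**Effect of accuracy and concentration.** When $k/\varepsilon\ge(\log d)^c$, Theorem 1 uses $O(k/\varepsilon)$ passes. For (R), this matches the known adaptive lower bound $\Omega(k/\varepsilon)$ in large dimension (see Price and Woodruff 2013).

If $\|g\|_{[k]}^2\ge\beta k\|g\|_2^2$, the choice $\varepsilon=\beta/4$ in (S) retains half of the first-order decrease of the exact top-$k$ sign step. Reported signs are always exact, so $\langle g,s\rangle\ge0$ even when the guarantee fails. Per-tensor quotas are handled by applying the theorem to each tensor.

**Complete training runs.** Concentration of the gradient is unnecessary on convex losses. There, the squared change of the gradient along a sign-sparse trajectory is bounded by the decrease of the loss. Appendix C combines this fact with Locate.

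**Theorem 3 (Sign-sparse descent without backpropagation).** *Let $f:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $f(\Theta_0)-\inf f\le\Delta$, where $L,\Delta>0$. Let $\delta>0$, and let $(\log d)^c\le k\le d$ for a fixed $c>0$. Put $\lambda=\delta/(2L)$ and $T=\lceil8L\Delta/(k\delta^2)\rceil$. There is a forward-only algorithm that, with probability at least $2/3$,*

1. *takes at most $T$ steps $\Theta_{t+1}=\Theta_t-\lambda s_t$, with $k$-sparse $s_t\in\{-1,0,1\}^d$;*
2. *stops at a point with $\|\nabla f(\Theta)\|_{[k]}\le k\delta$;*
3. *uses $O(kT\log^4(4kT))$ passes, where the constant depends only on $c$.*

**Limitations.** These results describe query complexity and are not a practical recipe. The constants are enormous, the passes are sequential, and their weights grow polynomially with $d$. At CLIP scale, $k$ forward passes cost far more time than one backward pass. Theorem 2 concerns directional derivatives at one point and does not cover methods that inspect activations. Theorem 3 uses a fixed convex loss and one global budget.

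**Conclusion.** A single dominant gradient coordinate costs $\Theta(\log\log d)$ forward passes. Many such coordinates cost a constant number each, because their searches can share measurements. This saving is complete exactly when $k$ is at least a power of $\log d$. It remains open whether it can be achieved with small constants.

## References

Baydin, A. G.; Pearlmutter, B. A.; Syme, D.; Wood, F.; and Torr, P. 2022. Gradients without Backpropagation. arXiv:2202.08587.

Cai, H.; McKenzie, D.; Yin, W.; and Zhang, Z. 2022. Zeroth-Order Regularized Optimization (ZORO): Approximately Sparse Gradients and Adaptive Sampling. *SIAM Journal on Optimization*.

Cohen, M. B.; Lee, Y. T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform Sampling for Matrix Approximation. In *ITCS*.

Cover, T. M. 1972. Broadcast Channels. *IEEE Transactions on Information Theory*.

Dong, S.; Lee, Y. T.; and Ye, G. 2021. A Nearly-Linear Time Algorithm for Linear Programs with Small Treewidth. In *STOC*.

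Gilbert, A. C.; Li, Y.; Porat, E.; and Strauss, M. J. 2012. Approximate Sparse Recovery: Optimizing Time and Measurements. *SIAM Journal on Computing*.

Indyk, P.; Price, E.; and Woodruff, D. P. 2011. On the Power of Adaptivity in Sparse Recovery. In *FOCS*.

K 	amath, A.; and Price, E. 2019. Adaptive Sparse Recovery with Limited Adaptivity. In *SODA*.

Malladi, S.; et al. 2023. Fine-Tuning Language Models with Just Forward Passes. In *NeurIPS*.

Mrabah, N.; Ben Ayed, I.; Hosseini, M. S.; and Granger, E. 2026. On the Few-Shot Adaptation of Vision-Language Models: A Few Gradient Signs Are All You Need. arXiv:2611.08800.

Nakos, V.; Shi, X.; Woodruff, D. P.; and Zhang, H. 2018. Improved Algorithms for Adaptive Compressed Sensing. In *ICALP*.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Price, E.; and Woodruff, D. P. 2011. $(1+\varepsilon)$-Approximate Sparse Recovery. In *FOCS*.

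Price, E.; and Woodruff, D. P. 2013. Lower Bounds for Adaptive Sparse Recovery. In *SODA*.

Qiu, R.; and Tong, H. 2024. Gradient Compressed Sensing: A Query-Efficient Gradient Estimator for High-Dimensional Zeroth-Order Optimization. In *ICML*.

Wang, Y.; Du, S.; Balakrishnan, S.; and Singh, A. 2018. Stochastic Zeroth-Order Optimization in High Dimensions. In *AISTATS*.

# Supplementary Material

## A Analysis of Shared Passes

### A.1 Schedule and cost

**Lemma 1 (Receipts arrive in time).** *Locate is well defined and uses $O(\Psi(n))$ passes.*

*Proof.* Suppose two trackers contribute to the same value $Y$, at levels $\ell<\ell'$. Counting that slot, the higher tracker issues its receipt within

$$
2^{e(\ell')}+\dots+2+1=2^{e(\ell')+1}-1<2^{e(\ell)}
$$

slots. The receipt is therefore available before the lower tracker decodes.

There are $O(n)$ trackers, and each spends fewer than $\gamma2^h=O(n)$ slots in a phase. A phase thus has $O(n)$ slots. Each slot uses $O(\gamma)$ shared passes, and each tracker issues at most $\gamma$ receipts per phase. There are at most $1+r/(\gamma h)$ phases. Including normalization and reporting, the cost is $O(n(\gamma+r/h))$.

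We have $\gamma_\ell=\gamma$ after $O(\log\gamma)$ levels. From then on, $\log\log B_\ell$ grows by $\log\gamma$ per level. Hence $r=O(\log\gamma+H/\log\gamma)$, and the cost is

$$
O\big(n(\gamma+\omega(n)/\log\gamma)\big).
$$

Finally, $\log\gamma$ has the order of $\log(2+\min\{n,\omega(n)\})$, and $\gamma\le9+\sqrt{\omega(n)}=O(\Psi(n)/n)$. ∎

### A.2 Cells and decoding

The *leader* of a cell is its coordinate of largest $|g_i|$, with ties broken by index. An empty cell has a dummy leader of value zero. A bucket is *clean at level $\ell$* if each of its level-$\ell$ cells $C$, with leader $i$, satisfies

$$
|A(C)-x_i|\le B_\ell^{-10},\qquad 
|Z_c(C)-x_iu_{i,\ell,c}/B_\ell|\le B_\ell^{-10}\quad(c\le D_\ell).
$$

The next lemma assumes nothing about the contents of a bucket. This matters because buckets without a dominant coordinate also enter the shared passes.

**Lemma 2 (Every cell is nearly one-sparse).** *Fix a bucket on which $g$ is nonzero and a level $\ell\le r$.*

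*(a) The bucket is clean at level $\ell$ with probability at least $1-16/B_\ell$.*

*(b) Any level-$\ell$ cell $C$ of the bucket, however it is selected, satisfies $\mathbb E|A(C)|\le1$ and $\mathbb E|Z_c(C)|\le1$.*

*Proof.* Restrict $x$ to the bucket. Then $\|x\|_2^{-2}$ is chi-squared with six degrees of freedom. Thus $\mathbb E\|x\|_2^2=1/4$ and $\mathbb E\|x\|_2^4=1/8$.

Let $v(C)$ be the sum of $x_i^2$ over the non-leaders of $C$. Then

$$
\sum_{i,i'\in C,\ i\ne i'}x_i^2x_{i'}^2
=\sum_{i\in C}x_i^2\big(\|x_C\|_2^2-x_i^2\big)\ge v(C)^2.
$$

Averaging over addresses gives $\mathbb E\sum_Cv(C)^2\le B_\ell^{-42}/8$.

Conditional on the addresses and on $\varsigma$, each error in the definition of cleanliness is a Rademacher sum with fourth moment at most $3v(C)^2$. There are $D_\ell+1\le42B_\ell$ errors per cell. By Markov's inequality, the failure probability is at most

$$
42B_\ell\cdot\tfrac38B_\ell^{-42}\cdot B_\ell^{40}\le16/B_\ell .
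$$

For (b), bound $A(C)^2$ by the sum of $A(C')^2$ over all level-$\ell$ cells $C'$ of the bucket. This sum has expectation $\mathbb E\|x\|_2^2\le1$. The same argument applies to $Z_c$. ∎

Call a tracker *correct at level $\ell$* if it stopped earlier, or if the following three conditions hold for the leader $i$ of its level-$\ell$ cell:

1. Its bucket is clean at level $\ell$.
2. Its amplitude estimate satisfies $|\hat a-x_i|\le B_\ell^{-7}$.
3. If it does not stop, all its digit estimates equal the digits of $i$.

**Lemma 3 (Errors do not accumulate across layers).** *Each tracker is correct at level $\ell$ with probability at least $1-400/B_\ell$.*

*Proof.* Fix a tracker and a level $\ell$, and write $B=B_\ell$. The timetable determines which trackers can share its passes.

*Lower layers.* Since $B_{\ell'+1}\ge B_{\ell'}^9$, the weights of the lower levels sum to at most $2B$ in either kind of pass. By Lemma 2(b), their total contribution to $Y$ exceeds $B^2/2$ in absolute value with probability at most $4/B$. Their contribution to some $Y_c$ with $c\le D_\ell$ exceeds $B^3/2$ with probability at most $4D_\ell/B^2\le168/B$. Exclude these events, and assume that the tracker's bucket is clean at level $\ell$. The excluded probability is at most $200/B$.

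*Higher layers.* Assume that each tracker contributing to $Y$ at a level $\ell'>\ell$ is correct from level $\ell'$ to the top of the group. It then keeps the same leader until it issues its receipt. Cleanliness gives

$$
|A(C_{\ell'})-R_{\ell'}|\le2B_{\ell'}^{-10}.
$$

Assume also that each tracker sharing the digit passes at a level $\ell'>\ell$ is correct at that level. Then

$$
|Z_c(C_{\ell'})-\hat a_{\ell'}\hat u_{\ell',c}/B_{\ell'}|\le2B_{\ell'}^{-7}.
$$

In either kind of pass, the weighted residual of the higher levels is at most $\sum_{\ell'>\ell}2/B_{\ell'}\le1$.

*Decoding.* Under these assumptions,

$$
|\hat a-x_i|\le B^{-10}+B^{-9}(B^2/2+1)\le B^{-7}.
$$

Suppose that the tracker continues, so $|\hat a|\ge1/B$. The numerator in line 3 differs from $B^5\hat a\,u_{i,\ell,c}$ by at most

$$
B^6(B^{-10}+B^{-7})+B^3/2+1\le B^3.
$$

The ratio therefore differs from $u_{i,\ell,c}$ by at most $1/B$. Rounding returns the right digit, and the tracker is correct.

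Let $p_\ell$ be the largest failure probability of a tracker at level $\ell$. We assumed at most $\ell'-\ell+1\le\ell'$ correctness events at each level $\ell'>\ell$. A union bound gives

$$
p_\ell\le200/B_\ell+\sum_{\ell'>\ell}\ell'p_{\ell'}.
$$

Since $\sum_{\ell'>\ell}\ell'/B_{\ell'}\le1/(2B_\ell)$, downward induction proves $p_\ell\le400/B_\ell$. ∎

**Proposition 1 (Simultaneous location).** *Suppose that $g_i^2$ exceeds half of the squared norm of $g$ on the bucket of $i$. Then Locate reports $g_i$ with probability at least $15/16$.*

*Proof.* The coordinate $i$ leads every cell that contains it. By Markov's inequality for the chi-squared variable, $|x_i|\ge2/B_1$ except with probability $48/B_1^2$.

Condition on the label of $i$. This fixes the tracker that starts with $i$. It changes no pairwise collision probability, so Lemmas 2 and 3 remain valid. Hence this tracker is correct at all levels except with probability $\sum_\ell400/B_\ell<0.005$. On these events, it never stops and always retains $i$.

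Finally, $i$ shares its level-$(r+1)$ cell with another coordinate with probability at most $dB_{r+1}^{-42}\le0.01$. The three failure probabilities sum to less than $1/16$. ∎

### A.3 Peeling

*Proof of Theorem 1.* Every round has $\sqrt m\le n_q\le2000m$, and $\sum_qn_q=O(m)$. Lemma 1 therefore bounds the cost by $O(\Psi(m))=O(\Psi(\lceil k/\varepsilon\rceil))$.

Let $\tau=\operatorname{tail}_k(g)$ and $\theta_q=2^q\tau^2/m$. Let $M_q$ be the set of coordinates with $g_i^2>\theta_q$ that are unreported after $q$ rounds. Since $k\le m$, we have $|M_0|\le2m$, and the squared norm of $g$ outside $M_0$ is at most $2\tau^2$.

Let $\mathcal A_q$ be the event that $|M_{q'}|\le20m4^{-q'}$ for all $q'\le q$. The event $\mathcal A_0$ always holds. On $\mathcal A_q$, the unreported coordinates outside $M_q$ have squared norm at most

$$
2\tau^2+\sum_{q'<q}|M_{q'}|\theta_{q'+1}\le82\tau^2.
$$

Condition on the first $q$ rounds, assume $\mathcal A_q$, and take $i\in M_q$. Its bucket contains another member of $M_q$ with probability at most $20m4^{-q}/n_q$. The remaining coordinates of its bucket have squared norm at least $g_i^2$ with probability at most $82m2^{-q}/n_q$. These probabilities sum to less than $1/16$. By Proposition 1, round $q$ misses $i$ with probability at most $1/8$.

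Induction now gives

$$
\Pr(i\in M_q,\ \mathcal A_{q-1})\le8^{-q}\qquad(1\le q\le q_*). \tag{1}
$$

Markov's inequality yields $\Pr(\mathcal A_{q-1}\setminus\mathcal A_q)\le2^{-q}/10$. Hence $\mathcal A=\mathcal A_{q_*}$ has probability at least $0.9$. On this event, $M_{q_*}$ is empty.

Every coordinate satisfies

$$
g_i^2\Pr(i\text{ is never reported},\ \mathcal A)\le2\tau^2/m. \tag{2}
$$

Indeed, this is immediate if $g_i^2\le\theta_0$. The probability is zero if $g_i^2>\theta_{q_*}$. In the remaining case, $\theta_q<g_i^2\le\theta_{q+1}$ for some $q<q_*$, and (1) bounds the left side by $\theta_{q+1}8^{-q}$.

Let $W$ be the squared norm of the unreported part of the true top-$k$ set. By (2) and Markov's inequality, $W\le10k\tau^2/m\le\varepsilon\tau^2$ with probability at least $0.9-0.2>2/3$. The set $S$ captures at least as much $\ell_1$ and $\ell_2$ mass as the reported part of the true top-$k$ set. Therefore

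$$
\langle g,s\rangle\ge\|g\|_{[k]}-\sqrt{kW},\qquad \|g-\hat g\|_2^2\le\tau^2+W.
$$

This proves (S) and (R). ∎

## B Lower Bound for Adaptive Passes

Constants in this appendix may depend on $\varepsilon$. For each input distribution, we fix coins on which the algorithm succeeds with probability at least $2/3$. Gram–Schmidt lets us assume that its directions are orthonormal. A redundant direction is replaced by any new orthogonal one.

### B.1 The hard instance

We first show that $m_0\ge k/1600$. Let $g$ be standard Gaussian on the first $k$ coordinates and zero elsewhere. Restrict the directions to those coordinates, and assume $m_0<k$. The tail vanishes, so either guarantee yields a direction $s$ with $\langle g,s\rangle=\|g\|_1$.

Each nonzero coordinate has magnitude below $0.1$ with probability less than $0.08$. Hence $\|g\|_1\ge k/20$ with probability at least $0.84$, and $\mathbb E\langle g,s\rangle^2\ge k^2/800$. On the other hand, the observed projection of $g$ has expected squared norm $m_0$. Given the answers, its orthogonal part is standard Gaussian. Thus $\mathbb E\langle g,s\rangle^2\le km_0+k$. Since $m_0\ge1$ is necessary, the claim follows.

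It remains to treat the case in which $\omega=\omega(k)$ exceeds a sufficiently large constant. We may assume $m_0\le kH$, because $\Psi(k)\le2kH$. Append $k$ passes that measure the coordinates in the output support $S$. Put $m=m_0+k$ and $N=\lfloor d/k\rfloor$. In this regime,

$$
m\le d,\qquad \log m\le H/100,\qquad \log\log N\ge H-1. \tag{3}
$$

Choose $k$ disjoint blocks of $N$ coordinates. Let $p_j$ be uniform in block $j$, and set

$$
g=w+\sqrt{\kappa N}\sum_{j=1}^kz_je_{p_j},\qquad w\sim\mathcal N(0,I_d),\quad z\sim\mathcal N(0,I_k).
$$

All these variables are independent, and $\kappa\ge1$ is a large constant. Let $\mathcal F=\{j:p_j\in S\}$.

With probability at least $0.98$, we have $\operatorname{tail}_k(g)^2\le\|w\|_2^2\le200kN$, and more than half of the values $|g_{p_j}|$ are at least $\sqrt{\kappa N}/200$. Both statements follow from Markov's inequality. On this event, $|\mathcal F|<k/4$ would imply

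$$
\|g-\hat g\|_2^2\ge\frac k4\cdot\frac{\kappa N}{200^2},\qquad
\|g\|_{[k]}-\langle g,s\rangle\ge\frac k4\cdot\frac{\sqrt{\kappa N}}{200}-\sqrt k\,\|w\|_2
$$

for the respective outputs. These violate (R) and (S) when $\kappa$ is large enough. Consequently,

$$
\Pr(|\mathcal F|\ge k/4)\ge0.6. \tag{4}
$$

### B.2 What can be learned through unknown amplitudes

Let $a_1,\dots,a_m$ be the directions and $y_t=\langle a_t,g\rangle$ the answers. Define $c_j\in\mathbb R^m$ by $c_j(t)=\sqrt{\kappa N}\,a_t(p_j)$, and let $c_j^t$ be its first $t$ entries. For $K\subseteq[k]$ and $j\notin K$, put

$$
E_j(t)=\|c_j^t\|_2^2,\qquad
P_j^K(t)=\max_{v\in\mathbb R^t\setminus\{0\}}
\frac{\langle v,c_j^t\rangle^2}{\|v\|_2^2+\sum_{i\in K}\langle v,c_i^t\rangle^2}.
$$

Both quantities are defined to be zero at $t=0$. The first is the measurement energy received by spike $j$. The second is the part that remains usable when the amplitudes in $K$ act as noise. Both are nondecreasing, and $P_j^K\le E_j$. For $j\in\mathcal F$, the vector $e_{p_j}$ lies in the span of the directions, so $E_j(m)=\kappa N$.

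Set

$$
b=\log20+k\log\big((m+1)(1+\kappa m)\big)+m\log(80k^2).
$$

**Lemma 4 (Information inequality).** *With probability at least $0.9$, the following holds simultaneously for all $J\subseteq[k]$ and all times $(t_j)_{j\in J}$ in $[m]$:*

$$
\sum_{j\in J}\log\big(1+E_j(t_j)\big)
\le b+\sum_{t=1}^m\ \max_{j\in J:\ t<t_j}\log\big(1+P_j^{[k]\setminus J}(t)\big). \tag{5}
$$

*An empty maximum is zero.*

*Proof.* Fix $J$ and the times, and let $K=[k]\setminus J$. Condition on the positions in $K$ and the amplitudes in $J$. The remaining noise $w+\sqrt{\kappa N}\sum_{i\in K}z_ie_{p_i}$ is Gaussian with known covariance. It is independent of the positions in $J$.

Write $I+\sum_{i\in K}c_ic_i^\top=FF^\top$, with $F$ lower triangular and positive on the diagonal. The first $t$ rows of $F$ are determined by $y_1,\dots,y_{t-1}$. Put $\tilde y=F^{-1}y$ and $\tilde c_j=F^{-1}c_j$.

Each direction is a function of earlier answers, so Gaussian conditioning is the same as for fixed directions. Given all positions and the earlier answers,

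$$
\tilde y_t\sim\mathcal N\Big(\sum_{j\in J}z_j\tilde c_j(t),\,1\Big).
$$

Moreover, $\sum_{u\le t}\tilde c_j(u)^2=P_j^K(t)$.

Define a reference law $\mathbb Q$ with the same independent uniform positions in $J$. Under $\mathbb Q$, generate $\tilde y_t$ as $\sum_{j\in J:\,t_j\le t}z_j\tilde c_j(t)$ plus an independent standard Cauchy variable. Let

$$
\mu_t=\sum_{j\in J:\ t<t_j}z_j\tilde c_j(t).
$$

The $\mathcal N(\mu,1)$ density is at most $4(1+\mu^2)$ times the standard Cauchy density. This follows from $1+u^2\le2(1+\mu^2)(1+(u-\mu)^2)$. The likelihood ratio of the true law to $\mathbb Q$ is therefore at most $\prod_t4(1+\mu_t^2)$.

Under $\mathbb Q$, the position $p_j$ is not used until $a_1,\dots,a_{t_j}$ have been chosen. Averaging $E_j(t_j)$ over $p_j$ thus gives at most $\kappa m$. Integrating the positions in order of decreasing $t_j$ shows that

$$
\mathbb E\left[\frac{\prod_{j\in J}(1+E_j(t_j))}{\prod_t4(1+\mu_t^2)}\right]
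\le\mathbb E_{\mathbb Q}\prod_{j\in J}(1+E_j(t_j))\le(1+\kappa m)^k.
$$

Now remove the conditioning. There are $(m+1)^k$ choices of $J$ and the times. With probability at least $0.95$, all the displayed ratios are at most $20(m+1)^k(1+\kappa m)^k$. Also, $\|z\|_2^2\le20k$ with probability at least $0.95$. In that case, Cauchy–Schwarz gives

$$
\mu_t^2\le20k^2\max_{j\in J:\ t<t_j}P_j^K(t).
$$

Taking logarithms proves (5). ∎

### B.3 A limit on the reuse of measurements

This subsection is deterministic. Let $j\in V\subseteq[k]$ and $0\le u<v\le m$. Call the time interval $(u,v]$ an *upgrade of $j$ within $V$* if

$$
P_j^{V\setminus\{j\}}(v)\ge4k^2\big(1+E_j(u)\big).
$$

Since $2^b\ge4k^2+1$, a sufficient condition is

$$
\log\big(1+P_j^{V\setminus\{j\}}(v)\big)\ge b+\log\big(1+E_j(u)\big). \tag{6}
$$

**Lemma 5 (Counting upgrades).** *Fix $V$. For each $j\in V$, take a family of disjoint upgrades of $j$ within $V$. Summing over all these families,*

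$$
\sum_I1=O\big(m\log(2k)\big),\qquad \sum_I\log(4|I|)=O\big(m\log^2(2k)\big).
$$

*Proof.* We first claim that a time window $(\alpha,\beta]$ contains upgrades of at most $\beta-\alpha$ different indices.

For each such index $j$, choose one upgrade $(u_j,v_j]$ in the window, and put $\nu_j=\sqrt{1+E_j(u_j)}$. The definition of $P_j$ gives a vector $\phi_j$, supported on times at most $\beta$, with

$$
\|\phi_j\|_2\le1,\qquad |\langle\phi_j,c_i\rangle|\le1\quad(i\in V\setminus\{j\}),\qquad 
\langle\phi_j,c_j\rangle\ge2k\nu_j.
$$

On the chosen indices, form the square matrix

$$
G_{ji}=\frac1{\nu_i}\sum_{\alpha<t\le\beta}\phi_j(t)c_i(t).
$$

The times up to $\alpha$ contribute at most $\sqrt{E_i(\alpha)}\le\nu_i$ in absolute value to $\langle\phi_j,c_i\rangle$. Hence $G_{jj}\ge2k-1$, while $|G_{ji}|\le2$ for $i\ne j$. The matrix is strictly diagonally dominant and therefore invertible. Its rank is at most $\beta-\alpha$, which proves the claim.

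Now consider the upgrades with length in $[2^q,2^{q+1})$. Sort them by which range $[a2^q,(a+1)2^q)$ contains their left endpoint. At most $m/2^q$ ranges occur. Each index contributes at most one upgrade to a range, and all upgrades of one range lie in a window of length at most $3\cdot2^q$. The claim bounds their total number by $3m$. Disjointness also bounds it by $km/2^q$.

The two sums are thus at most $\sum_{q\ge0}\min\{3m,km2^{-q}\}$ and $\sum_{q\ge0}(q+3)\min\{3m,km2^{-q}\}$. These have the stated orders. ∎

### B.4 Combining the two constraints

*Proof of Theorem 2.* By (4) and Lemma 4, there is an outcome on which $|\mathcal F|\ge k/4$ and all the inequalities (5) hold. Fix this outcome. By (3) and the definition of $b$,

$$
\log\frac{\log N}{b}-\log(4m)\ge H/2. \tag{7}
$$

*One spike at a time.* Fix $j\in\mathcal F$, and define

$$
\pi(t)=\log\big(1+P_j^{[k]\setminus\{j\}}(t)\big),\qquad \Lambda(t)=b+\sum_{u\le t}\pi(u).
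$$

Inequality (5) with $J=\{j\}$ gives

$$
\pi(t)\le\log(1+E_j(t))\le\Lambda(t-1).
$$

Hence $\Lambda(t)\le2\Lambda(t-1)$ and $\Lambda(m)\ge\log N$.

Partition $(0,m]$ greedily. An interval starting at $u$ ends at the first $v>u$ with $\pi(v)\ge2\Lambda(u)$, or at $m$ if there is no such time. By (6), every interval except possibly the last is an upgrade of $j$ within $[k]$. Every interval also satisfies

$$
\Lambda(v)\le2\Lambda(v-1)\le4(v-u)\Lambda(u).
$$

Multiply these inequalities and use (7). The upgrades of $j$ then satisfy $\sum_I\log(4|I|)\ge H/2$. Summing over $\mathcal F$ and applying Lemma 5 gives $kH=O(m\log^2(2k))$. Equivalently,

$$
m/k=\Omega\big(\omega/\log(2k)\big). \tag{8}
$$

*Many spikes together.* Put $\Gamma=48m/k$ and $b_\ell=\Gamma^\ell b$. Let $\bar r$ be the largest integer with $b_{\bar r}\le\log N$. By (3) and (7), $\bar r\ge H/(4\log\Gamma)$. For $j\in\mathcal F$ and $0\le\ell\le\bar r$, let $\tau_{j,\ell}$ be the first time at which $\log(1+E_j)\ge b_\ell$.

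For $1\le\ell\le\bar r$ and $j\in\mathcal F\setminus K$, call $(j,\ell)$ *paid against $K$* if

$$
\log\big(1+P_j^K(\tau_{j,\ell}-1)\big)\ge2b_{\ell-1}.
$$

In that case, $(\tau_{j,\ell-1}-1,\tau_{j,\ell}-1]$ is nonempty because $P_j^K\le E_j$. By (6), it is an upgrade of $j$ within $K\cup\{j\}$. These intervals are disjoint for different $\ell$.

Let $n(j,K)$ count the paid levels, with $n(j,K)=0$ for $j\notin\mathcal F$. Lemma 5 gives, for every $V\subseteq[k]$,

$$
\sum_{j\in V}n(j,V\setminus\{j\})=O\big(m\log(2k)\big). \tag{9}
$$

Next fix $J\subseteq[k]$ and a level $\ell$. Let $U$ be the set of $j\in J\cap\mathcal F$ for which $(j,\ell)$ is not paid against $[k]\setminus J$. Apply (5) with $t_j=\tau_{j,\ell}$ on $U$ and $t_j=1$ on $J\setminus U$. This gives

$$
|U|b_\ell\le b+2mb_{\ell-1}\le3mb_{\ell-1},
$$

so $|U|\le k/16$. For a uniformly random subset $J$, it follows that

$$
\mathbb E_J\sum_{j\in J}n(j,[k]\setminus J)
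\ge\bar r\left(\frac{|\mathcal F|}{2}-\frac k{16}\right)\ge\frac{\bar rk}{16}.
$$

For each $j$, the map $J\mapsto([k]\setminus J)\cup\{j\}$ permutes the subsets that contain $j$. The last expectation therefore equals the average of the left side of (9) over all $V$. Hence $\bar rk=O(m\log(2k))$, or

$$
(m/k)\log(48m/k)=\Omega(\omega).
$$

If $m/k<\omega$, the logarithm is $O(\log(2+\omega))$. In either case,

$$
m/k=\Omega\big(\omega/\log(2+\omega)\big). \tag{10}
$$

Together, (8), (10), and $m\ge k$ give $m=\Omega(\Psi(k))$. Finally, $m=m_0+k\le1601m_0$. ∎

## C Complete Runs on Convex Losses

**Lemma 6 (Coordinatewise recovery).** *Let $\eta>0$, let $n\ge k\ge(\log d)^c$ be integers, and let $\|v\|_2^2\le n\eta^2$. With $O(nR)$ linear measurements, one can find $\hat v$ such that $\|\hat v-v\|_\infty\le\eta$ except with probability $n8^{-R}$.*

*Proof.* Assign the coordinates uniformly to $16n$ buckets and run Locate. This costs $O(\Psi(16n))=O(n)$ measurements. A coordinate with $|v_i|>\eta$ satisfies the hypothesis of Proposition 1 with probability at least $15/16$. It is therefore reported with probability at least $7/8$. There are at most $n$ such coordinates. Repeat $R$ times and set all unreported coordinates to zero. ∎

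*Proof of Theorem 3.* Write $f_t=f(\Theta_t)$ and $g_t=\nabla f(\Theta_t)$. We use the standard inequality (Nesterov 2004, Theorem 2.1.5)

$$
\|\nabla f(x)-\nabla f(y)\|_2^2\le2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big), \tag{11}
$$

together with $\|g_0\|_2^2\le2L\Delta$.

The algorithm maintains estimates with $\|\hat g_t-g_t\|_\infty\le\delta/8$. It stops when $\|\hat g_t\|_{[k]}\le7k\delta/8$, which implies $\|g_t\|_{[k]}\le k\delta$. Otherwise it takes $s_t$ to be the top-$k$ sign direction of $\hat g_t$. In that case,

$$
\|g_t\|_{[k]}\ge3k\delta/4,\qquad \langle g_t,s_t\rangle\ge\|g_t\|_{[k]}-k\delta/4.
$$

Smoothness then gives

$$
f_t-f_{t+1}\ge\lambda\big(\|g_t\|_{[k]}-k\delta/2\big)
\ge\frac\lambda3\|g_t\|_{[k]}\ge\frac{k\delta^2}{8L}. \tag{12}
$$

Thus there are at most $T$ steps.

For $t'<t$, choose $u\in\{t',\dots,t-1\}$ that minimizes $\|g_u\|_{[k]}$. By (12), $\lambda(t-t')\|g_u\|_{[k]}\le3(f_{t'}-f_t)$. Every step changes $\langle g_u,\Theta\rangle$ by at most $\lambda\|g_u\|_{[k]}$. Applying (11) twice with $y=\Theta_u$ gives

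$$
\|g_{t'}-g_u\|_2^2+\|g_t-g_u\|_2^2
\le2L\big(f_{t'}+f_t-2f_u+\lambda(t-t')\|g_u\|_{[k]}\big)\le8L(f_{t'}-f_t).
$$

Consequently,

$$
\|g_t-g_{t'}\|_2^2\le16L(f_{t'}-f_t). \tag{13}
$$

This bound uses only the accuracy of the estimates before time $t$.

It remains to construct the estimates. Put $\eta=\delta/(8\log(4T))$. Recover $g_0$ by Lemma 6 with $n_0=\max\{k,\lceil2L\Delta/\eta^2\rceil\}$. For $t\ge1$, let $t'$ be obtained from $t$ by clearing its lowest nonzero binary digit. By (13), Lemma 6 applies to $g_t-g_{t'}$ with the computable budget

$$
n_t=\max\{k,\lceil16L(f_{t'}-f_t)/\eta^2\rceil\}.
$$

Each measurement of this difference costs two passes. Add the recovered difference to $\hat g_{t'}$ to obtain $\hat g_t$. At most $\log(4T)$ recovery errors enter $\hat g_t$, so its error is at most $\delta/8$.

The intervals $(t',t]$ have at most $\log(2T)$ different lengths, and intervals of equal length are disjoint. Up to the first failed recovery, therefore,

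$$
\sum_tn_t=O\big(kT+L\Delta\log(4T)/\eta^2\big)=O\big(kT\log^3(4T)\big).
$$

Take $R$ to be a sufficiently large multiple of $\log(4kT)$. A union bound makes the probability of any failed recovery at most $1/3$. When no recovery fails, the total number of passes is $O(kT\log^4(4kT))$. ∎
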